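\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}
\def\T{{\mathbb T}}
\def\cov{{\rm cov}}
\def\Var{{\rm Var}}
\def\mes{{\rm mes}}
\def\ep{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Periodic covariance representations in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bobkov and Duggal showed that every probability measure $\mu$ on the circle
has a unique signed mixing measure whose marginals are a prescribed multiple
of $\mu$. We extend this to almost every flat torus of dimension $n\ge2$, for
measures with Fourier coefficients $O(|k|^{-r})$, $r>2n-2$. The exponent is
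sharp: on almost every torus, some positive density of class $C^{2n-2}$ has no
mixing measure. On $\R^n/\Z^n$, $n\ge3$, mixing measures exist exactly for
wrapped isotropic Gaussian laws and for cardioid densities depending on one
coordinate. We also classify the admissible smooth densities on $\R^2/\Z^2$,
and find the best constant in the sufficient condition of Bobkov and Duggal
for positivity on the circle.
\end{abstract}

\maketitle

\section{{\bf Covariance identities on flat tori}}

\noindent
Let $\Gamma$ be a lattice of full rank in $\R^n$, and let $m$ be the uniform
distribution on the torus $\T=\R^n/\Gamma$. For a probability measure $\mu$
on $\T$, we are interested in identities
\begin{equation}\label{cov}
\cov_\mu(u,v)=\int_\T\int_\T \ip{\nabla u(x)}{\nabla v(y)}\,d\lambda(x,y).
\end{equation}

\vskip2mm
{\bf Definition.} A finite signed measure $\lambda$ on $\T\times\T$, invariant
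under $(x,y)\to(y,x)$, is a mixing measure for $\mu$ if \eqref{cov} holds for
all smooth functions $u,v$ on $\T$.

\vskip2mm
On the line, such an identity with a locally finite $\lambda$ is available for
every $\mu$, by H\"offding's formula \cite{H}. On $\R^n$ it holds for isotropic
Gaussian measures, cf.\ \cite{H-P}, and Bobkov, G\"otze and Houdr\'e \cite{B-G-H}
showed that it characterizes them when $n\ge2$. Bobkov and Duggal treated the
uniform distribution on the sphere in \cite{B-D2}, and arbitrary measures on
$\R/\Z$ in \cite{B-D1}. Theorem 5.1 of \cite{B-D1} asserts that, for every $\mu$
on $\R/\Z$ and every $c\in\R$, there is exactly one mixing measure with marginals
$c\mu$. It is expressed there through H\"offding's kernel and has the form
\begin{equation}\label{lc}
\lambda_c=\lambda_0+c\,(\mu\otimes m+m\otimes\mu-m\otimes m).
\end{equation}
Their Corollary 7.1 adds that $\lambda_c$ is positive for a suitable $c$, provided
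that $\mu$ has a density bounded below by a constant larger than $\frac12$.

\vskip2mm
{\bf Question.} Does this theorem persist for $n\ge2$, or does \eqref{cov}
become a characterization of Gaussian laws, as it does in $\R^n$?

\vskip2mm
The answer depends on the arithmetic of the dual lattice
$L=\{k\in\R^n:\ip{k}{\gamma}\in\Z \text{ for all }\gamma\in\Gamma\}$.
For $k,l\in L$, put $\chi_k(x)=e^{2\pi i\ip kx}$ and
$$
f(k)=\int_\T\chi_k\,d\mu,\qquad
\hat\lambda(k,l)=\int_\T\int_\T\chi_k(x)\chi_l(y)\,d\lambda(x,y).
$$
A property is said to hold on almost every torus if it holds with $L=B\Z^n$ for
Lebesgue almost all invertible matrices $B$. Our main result is the following.

\begin{theorem}\label{main}
Let $n\ge2$. On almost every flat torus of dimension $n$, the following is true.

$a)$ If $f(k)=O(|k|^{-r})$ for some $r>2n-2$, then for every $c\in\R$ the measure
$\mu$ has exactly one mixing measure with marginals $c\mu$. It is absolutely
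continuous and is given by \eqref{lc}, where $\lambda_0$ has zero marginals and
\begin{equation}\label{l0}
\hat\lambda_0(k,l)=\frac{f(k)f(l)-f(k+l)}{4\pi^2\ip kl},\qquad k,l\ne0.
\end{equation}

$b)$ If, in addition, the continuous density $p=d\mu/dm$ satisfies
$\min p>\frac12$, then $\lambda_c$ is positive for all sufficiently large $c$.

$c)$ There is a probability density $p\ge\frac34$ of class $C^{2n-2}$ which has
no mixing measure, whatever the marginals.
\end{theorem}

Part $a)$ applies whenever the derivatives of $p$ of order $2n-2$ are H\"older
continuous, and by $c)$ their mere continuity is not enough. In particular,
$a)$ fails for $r=2n-2$. Within the class $C^\infty$, the exceptional tori can be
identified exactly.

\begin{theorem}\label{dioph}
For any flat torus, the following properties are equivalent.

$a)$ Every $\mu$ with a $C^\infty$ density has a mixing measure.

$b)$ Every $\mu$ with a $C^\infty$ density has, for every $c\in\R$, exactly one
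mixing measure with marginals $c\mu$.

$c)$ For some $\delta,N>0$, we have $|\ip kl|\ge\delta\,(|k|+|l|)^{-N}$ for all
non-zero $k,l\in L$.
\end{theorem}

By Liouville's inequality, $c)$ holds for instance when the entries $A_{ij}$,
$i\le j$, of the Gram matrix $A=B^TB$ are algebraic and linearly independent over
$\Q$. It fails for $L=\Z^n$, $n\ge2$, where we obtain instead a periodic
counterpart of the Gaussian characterization (Section 3). Optimal positive
mixing measures are discussed in Sections 4--5; there we also show that the
condition $\min p>\frac12$ cannot be relaxed to $\min p\ge\frac12$.
The proofs of the two theorems above occupy Sections 6--9.

Throughout, positive measures are allowed to vanish, $e_1,\dots,e_n$ is the
standard basis, and $C$ denotes constants which may change from line to line.

\section{{\bf Mixing measures and their marginals}}

\noindent
Extend both sides of \eqref{cov} bilinearly to complex functions. Trigonometric
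polynomials are dense in $C^1(\T)$, so \eqref{cov} is equivalent to
\begin{equation}\label{four}
f(k+l)-f(k)f(l)=-4\pi^2\ip kl\,\hat\lambda(k,l),\qquad k,l\in L.
\end{equation}
As soon as one mixing measure is known, its marginals can be adjusted by the
formula used in \cite{B-D1} for the H\"offding measure.

\begin{lemma}\label{marg}
Let $\lambda$ be a mixing measure for $\mu$ with marginal $\Lambda$, and put
\begin{equation}\label{center}
\lambda_0=\lambda-\Lambda\otimes m-m\otimes\Lambda+\Lambda(\T)\,m\otimes m.
\end{equation}
The mixing measures for $\mu$ with marginals $c\mu$ are exactly the sums
$\lambda_c+\nu$, where $\lambda_c$ is defined by \eqref{lc} and $\nu$ is a finite
symmetric signed measure whose Fourier transform vanishes outside
$O=\{(k,l): k,l\ne0,\ \ip kl=0\}$. There is only one of them if and only if
$O$ is empty.
\end{lemma}

\begin{proof}
The transform of $\lambda_c-\lambda$ vanishes when $k,l\ne0$, so $\lambda_c$
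satisfies \eqref{four}. The marginals of $\lambda_0$ are zero, hence those of
$\lambda_c$ are $c\mu$. Prescribing the marginals amounts to prescribing the
Fourier coefficients with $k=0$ or $l=0$, while \eqref{four} prescribes those with
$\ip kl\ne0$. This gives the description. If $(k,l)\in O$, one may take for $\nu$
the non-zero measure with density
${\rm Re}\,(\chi_k(x)\chi_l(y)+\chi_l(x)\chi_k(y))$.
\end{proof}

The difficulty therefore lies in existence. By \eqref{four}, it is necessary that
\begin{equation}\label{orth}
f(k+l)=f(k)f(l)\quad\text{whenever}\quad \ip kl=0.
\end{equation}
The converse is true when $f$ decays fast enough to compensate for the small
values of $\ip kl$. Put
$$
Z_L(r)=\sum_{k,l\in L:\ \ip kl\ne0}\frac1{|\ip kl|\,(|k|+|l|)^r}.
$$

\begin{proposition}\label{exist}
Let $r>n$ and $Z_L(r)<\infty$. If $f(k)=O(|k|^{-r})$ and \eqref{orth} holds, then
$\mu$ has an absolutely continuous mixing measure. If, moreover, the continuous
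density of $\mu$ satisfies $\min p>\frac12$, it can be chosen so that the measures
$\lambda_c$ of Lemma \ref{marg} are positive for all large $c$.
\end{proposition}

This will be proved in Section 6.

\vskip2mm
{\bf Example.} Let $Z,Z'$ be independent standard normal vectors in $\R^n$, and let
$a\in\R^n$, $\sigma\ge0$. The law $\mu$ of $a+\sigma Z$ modulo $\Gamma$ is called a
wrapped isotropic Gaussian law. For it,
\begin{equation}\label{gauss}
f(k)=\exp\{2\pi i\ip ak-2\pi^2\sigma^2|k|^2\}.
\end{equation}
The classical Gaussian identity descends to every torus. Indeed, let $\pi_t$ be the
law on $\T\times\T$ of $(a+\sigma Z,\,a+\sigma(tZ+\sqrt{1-t^2}\,Z'))$. Then
$\hat\pi_t(k,l)=f(k)f(l)\,e^{-4\pi^2\sigma^2t\ip kl}$, so the positive measure
$\sigma^2\int_0^1\pi_t\,dt$ satisfies \eqref{four}. Its marginals are $\sigma^2\mu$.

\section{{\bf Rigidity of the standard torus}}

\noindent
Let $\Gamma=L=\Z^n$. In dimensions three and higher, the existence problem can be
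solved with no regularity assumption on $\mu$.

\begin{theorem}\label{three}
A probability measure $\mu$ on $\R^n/\Z^n$, $n\ge3$, has a mixing measure if and
only if it is a wrapped isotropic Gaussian law (possibly a point mass), or has a
cardioid density
$$
p(x)=1+b\cos(2\pi(x_i-a))
$$
for some $0\le b\le1$, $a\in\R$ and $1\le i\le n$. In both cases, for every
$c\in\R$, there are infinitely many mixing measures with marginals $c\mu$.
\end{theorem}

The plane allows more solutions. Let $Q=\{1,3,7,9,11,19,21,\dots\}$ be the set of
positive integers all of whose prime factors are congruent to $3$ modulo $4$, and put
$\omega(k)=1_{\{k_1\ {\rm odd}\}}-1_{\{k_2\ {\rm odd}\}}$ for $k\in\Z^2$.

\begin{theorem}\label{two}
A probability measure on $\R^2/\Z^2$ with a $C^\infty$ density has a mixing measure
if and only if one of the following holds.

$a)$ For $i=1$ or $i=2$, the function $f$ vanishes outside
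$\{0\}\cup\{\pm qe_i:q\in Q\}$.

$b)$ For some $q\in Q$, $a\in\R^2$, $t>0$ and $b\in\R$, the function $f$ vanishes
outside $q\Z^2$, and
$$
f(qk)=\exp\{2\pi i\ip ak-t|k|^2+b\,\omega(k)\},\qquad k\in\Z^2.
$$
\end{theorem}

Values $b\ne0$ do occur. Indeed, the density in $b)$ is strictly positive for $b=0$
and depends continuously on $b$ in the uniform norm.

Call a non-zero vector of $\Z^n$ decomposable if it is the sum of two non-zero
orthogonal vectors of $\Z^n$, and indecomposable otherwise.

\begin{lemma}\label{dec}
For $n\ge3$, the indecomposable vectors are $\pm e_i$. For $n=2$, they are
$\pm qe_i$, $q\in Q$. Moreover, if $q\in Q$ and $k,l\in\Z^2$ are orthogonal with
$k+l\in q\Z^2$, then $k,l\in q\Z^2$.
\end{lemma}

\begin{proof}
The vectors $\pm e_i$ are indecomposable. Vectors with at least two non-zero
coordinates are decomposable, as are non-zero integer multiples of decomposable vectors.

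Let $P$ be a prime. By Lagrange's theorem, $P=a^2+b^2+c^2+d^2$ with integers
$a,b,c,d$, and we may assume that $a,c\ne0$, since $P$ is not a square. For
$n\ge3$, the vector
$$
k=(a^2+b^2,\ ac-bd,\ ad+bc,\ 0,\dots,0)
$$
satisfies $|k|^2=Pk_1$ and $0<k_1<P$. Thus $Pe_1=k+(Pe_1-k)$ is decomposable.
If $P=2$ or $P\equiv1\pmod 4$, one may take $b=d=0$ by Fermat's two squares
theorem, and the same decomposition works for $n=2$.

For the last claim, let $P$ be a prime factor of $q$. Then
$k_1^2+k_2^2=\ip k{k+l}$ is divisible by $P$. As $-1$ is not a square modulo $P$,
we get $k\in P\Z^2$, and hence $l\in P\Z^2$. Divide by $P$ and repeat.
In particular, a decomposition of $qe_i$ would produce one of $e_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
Suppose that \eqref{orth} holds. Recall that $f(0)=1$ and $f(-k)=\overline{f(k)}$.
By Lemma \ref{dec} and induction on $|k|^2$, a solution of \eqref{orth} with these
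two properties is determined by the numbers $z_i=f(e_i)$. Also,
\begin{equation}\label{zz}
f(2e_i)=f(e_i+e_j)\,f(e_i-e_j)=z_i^2\,|z_j|^2,\qquad j\ne i.
\end{equation}

Assume first that two of these numbers, say $z_1$ and $z_2$, are non-zero. Taking
$i=1$ and $i=2$ in \eqref{zz}, we find that $|z_2|=\dots=|z_n|$ and $|z_1|=|z_3|$.
So all $|z_i|$ have a common value in $(0,1]$. Then $f$ agrees at $e_1,\dots,e_n$
with a function of the form \eqref{gauss}. The latter solves \eqref{orth}, so the
two agree everywhere.

Otherwise we may assume that $z_2=\dots=z_n=0$. Consider the function equal to
$1,z_1,\bar z_1$ at $0,e_1,-e_1$ and to zero elsewhere. It solves \eqref{orth},
both sides being zero for non-zero orthogonal $k,l$. Hence it coincides with $f$,
and $\mu$ has density $1+2|z_1|\cos(2\pi(x_1-a))$ for some $a$. Non-negativity
gives $2|z_1|\le1$.

Conversely, Gaussian laws were treated in Section 2. Cardioid densities are covered
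by Proposition \ref{exist}, since $Z_L(r)<\infty$ for $L=\Z^n$ and $r>2n$.
The last assertion follows from Lemma \ref{marg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
By Proposition \ref{exist}, we only have to solve \eqref{orth}.
In case $a)$, both sides of \eqref{orth} vanish for non-zero orthogonal $k,l$.
Next, $\omega(k+l)=\omega(k)+\omega(l)$ for orthogonal $k,l$. Indeed, modulo $2$,
either one of these vectors is zero, or they are $(1,0)$ and $(0,1)$, or both are
$(1,1)$. Together with the last claim of Lemma \ref{dec}, this shows that the
functions in $b)$ solve \eqref{orth}, even for arbitrary real $t$.

Now assume \eqref{orth} and put $F(x)=f(x,0)$, $G(y)=f(0,y)$, so that
$f(x,y)=F(x)G(y)$. If $F$ or $G$ vanishes outside the origin, then $f$ is supported
on one axis. By \eqref{orth} it vanishes at all decomposable vectors, which is $a)$.

In the remaining case, let $q,q'$ be the least positive integers with $F(q)\ne0$ and
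$G(q')\ne0$. For $x\equiv y\pmod2$, the orthogonal decomposition
$(x,y)=(u,u)+(v,-v)$ gives
\begin{equation}\label{rec}
F(x)G(y)=F(u)G(u)F(v)G(-v),\qquad u=\frac{x+y}2,\quad v=\frac{x-y}2.
\end{equation}
If $q$ were even, \eqref{rec} with $(x,y)=(q,0)$ would give $F(q/2)\ne0$.
So $q$ is odd, and similarly $q'$ is odd. Taking $(x,y)=(q,q')$, we see that
neither $F$ nor $G$ vanishes at $|q-q'|/2$, whence $q=q'$ by minimality.
Therefore $f(k)=0$ for $0<|k|<q$. It follows that $qe_1$ is indecomposable, that is,
$q\in Q$.

For $x>q$, use \eqref{rec} with $y=0$ if $x$ is even, and with $y=q$ if $x$ is odd.
This expresses $F(x)$ through values of $F$ and $G$ at integers of smaller modulus,
and the same can be done for $G$. Thus $f$ is determined by $q$, $F(q)$ and $G(q)$.
These two non-zero values are matched by a function as in $b)$ with suitable real
parameters $a,t,b$. Finally, $t>0$ because $f(k)\to0$ at infinity.
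\end{proof}

\section{{\bf The optimal constant for the uniform distribution}}

\noindent
On the circle, $m$ has a positive mixing measure with marginals $cm$ exactly when
$c\ge\frac1{24}$ (\cite{B-D1}, Section 6). The usual heat semigroup argument shows
how this threshold grows with the dimension. On any torus, the heat kernel
\begin{equation}\label{heat}
g_t(z)=\sum_{k\in L}e^{-4\pi^2t|k|^2}\chi_k(z),\qquad t>0,
\end{equation}
is a probability density with respect to $m$.

\begin{proposition}
The uniform distribution on $\R^n/\Z^n$ has a positive mixing measure with marginals
$cm$ if and only if
$c\ge c_n=\int_0^\infty(1-g_t(\frac12,\dots,\frac12))\,dt$. Moreover,
$$
\sum_{j=1}^n\frac1j\ \le\ 4\pi^2c_n\ \le\ \sum_{j=1}^n\frac1j+\log2.
$$
\end{proposition}

\begin{proof}
The Green function $G=\int_0^\infty(g_t-1)\,dt$ is integrable, is continuous away
from the origin, and has mean zero and Fourier coefficients $1/(4\pi^2|k|^2)$ for
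$k\ne0$. By \eqref{four}, $G(x-y)+c$ is the density of a mixing measure with
marginals $cm$. If any mixing measure with these marginals is averaged over the
shifts $(x,y)\to(x+z,y+z)$, only its coefficients with $k+l=0$ survive. By
\eqref{four}, the average has the same density $G(x-y)+c$. Hence a positive mixing
measure exists if and only if $G+c\ge0$ almost everywhere.

Put $w=e^{-4\pi^2t}$. By Jacobi's triple product formula,
$g_t(z)=\prod_i\vartheta(z_i)$, where
$$
\vartheta(x)=\sum_{j\in\Z}w^{j^2}e^{2\pi ijx}
=\prod_{j\ge1}(1-w^{2j})\,(1+2w^{2j-1}\cos2\pi x+w^{4j-2}).
$$
Every factor is minimal at $x=\frac12$, so $\min G=-c_n$. The series and the product
give $(1-2w)^+\le\vartheta(\frac12)\le1-w$. It remains to insert these bounds in
$4\pi^2c_n=\int_0^1(1-\vartheta(\frac12)^n)\,\frac{dw}w$ and to use
$\int_0^1(1-(1-w)^n)\,\frac{dw}w=\sum_{j=1}^n\frac1j$.
\end{proof}

\section{{\bf Lower bounds on the density and positivity}}

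\noindent
For a density $p\ge\alpha>\frac12$ on $[0,1)$ with variance $\sigma^2$,
Corollary 7.1 of \cite{B-D1} gives $\lambda_c\ge0$ with
$c=(\sigma-\sigma^2)/(2\alpha-1)$. Here is the best constant depending on $\alpha$ only.

\begin{theorem}\label{pos}
Let $\frac12<\alpha\le1$, and let $\mu\ge\alpha m$ be a probability measure on $\R/\Z$.
Then $\lambda_c$ is positive whenever
$$
c\ \ge\ \frac{3-\alpha}{48\,(2\alpha-1)}.
$$
For each $\alpha$ this bound is optimal, even among $C^\infty$ densities.
Furthermore, every flat torus carries a measure $\mu$ with a $C^\infty$ density
$p\ge\frac12$ which has no positive mixing measure with marginals proportional to $\mu$.
\end{theorem}

Since $\frac1{24}<\sigma^2\le\frac14$, this constant is always less than one third of
the one in \cite{B-D1}. For $\alpha=1$ it equals $\frac1{24}$.

\begin{proof}
Let $X\in[0,1)$ have law $\mu$, and let $\{\cdot\}$ denote the fractional part.
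For smooth periodic $u$, integration by parts gives
$u(t)=\int u\,dm-\int_0^1u'(x)\{t-x\}\,dx$. Hence
$$
K(x,y)=\cov(\{X-x\},\{X-y\})
$$
is the density of a mixing measure. Its marginals are zero, so by uniqueness it is
$\lambda_0$.

To bound $K$ from below, we may rotate the circle and assume that $x=0$,
$y=h\in[0,1)$. Put $I=1_{\{X<h\}}$ and $Y=X+\frac12I$. As $\{X-h\}=X-h+I$, we have
\begin{equation}\label{K}
K(0,h)=\cov\Big(Y-\frac I2,\,Y+\frac I2\Big)=\Var_\mu(Y)-\frac14\Var_\mu(I).
\end{equation}
Here $\Var_\mu(I)\le\frac14$. Using $\mu\ge\alpha m$ and then conditioning on $I$, we get
$$
\Var_\mu(Y)\ge\alpha\,\Var_m(Y)\ge\alpha\,\frac{h^3+(1-h)^3}{12}\ge\frac\alpha{48}.
$$
Thus $K\ge-\frac{3-\alpha}{48}$, and the first claim follows from \eqref{lc}.

Now let $\frac12\le\alpha\le1$ and $0<\ep<\frac15$. Take
$p=\alpha+\frac{1-\alpha}2\,(\varphi_1+\varphi_2)$, where $\varphi_1,\varphi_2$ are
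smooth probability densities supported within distance $\ep$ of $\frac14$ and
$\frac34$, respectively. For $h=\frac12$, we have $\Var_\mu(I)=\frac14$ and
$\Var_\mu(Y)\le\E\,(Y-\frac34)^2\le\frac\alpha{48}+\ep^2$. The density
$K(x,y)+c\,(p(x)+p(y)-1)$ of $\lambda_c$ is continuous, and
$p(0)=p(\frac12)=\alpha$. By \eqref{K}, positivity of $\lambda_c$ forces
$$
c\,(2\alpha-1)\ge\frac{3-\alpha}{48}-\ep^2.
$$
For $\alpha>\frac12$, letting $\ep\to0$ proves optimality. For $\alpha=\frac12$,
no $c$ satisfies this inequality.

On an arbitrary torus, fix a non-zero $k\in L$ and put $\Phi(x)=\ip kx$ mod $1$.
Let $\mu$ have density $p\circ\Phi$, with $p$ as above and $\alpha=\frac12$.
Suppose that $\lambda$ is a positive mixing measure for $\mu$ with marginals $c\mu$.
Applying \eqref{cov} to functions of $\Phi$, we see that the image of
$|k|^2\lambda$ under $\Phi\times\Phi$ is a positive mixing measure for $p$, with
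marginal density $c|k|^2p$. This has just been excluded.
\end{proof}

\section{{\bf Construction of mixing measures}}

\noindent
We now prove Proposition \ref{exist}. Put
$$
d=d(k,l)=-4\pi^2\ip kl=\pi^2\big(|k-l|^2-|k+l|^2\big).
$$
According to \eqref{four}, we need to divide by $d$. For $n\ge2$ the resulting
Fourier series is not absolutely convergent, even when $\mu=m$. We therefore use
Ewald's splitting \cite{E},
$$
\frac1d=\int_0^\tau e^{-td}\,dt+\frac{e^{-\tau d}}d,
$$
with a time depending on the frequency $s=k+l$, namely $\tau=\tau(s)=1/(1+|s|^2)$.

\vskip2mm
{\bf Step 1.} Since $r>n$, the number $M=e^{\pi^2}\sum_s|f(s)|$ is finite, and $\mu$
has the continuous density $p=\sum_sf(s)\chi_{-s}$. For $0<t\le1$, consider the real
trigonometric polynomials
$$
p_t=\sum_{s\in L:\ \tau(s)\ge t}f(s)\,e^{\pi^2t|s|^2}\chi_{-s}.
$$
In this sum $t|s|^2\le1$. Hence $|p_t|\le M$, and $p_t\to p$ uniformly as $t\to0$, by
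dominated convergence.

Let $\gamma_t$ be the centered Gaussian measure on $\R^n$ with covariance matrix
$\frac t2\,I_n$. Denote by $\nu_t$ the image of $p_t(w)\,dm(w)\,d\gamma_t(z)$ under
the map $(w,z)\to(w+z,w-z)\in\T\times\T$. This is a symmetric signed measure with
$$
\hat\nu_t(k,l)=1_{\{t\le\tau(s)\}}\,f(s)\,e^{\pi^2t|s|^2}e^{-\pi^2t|k-l|^2}
=1_{\{t\le\tau(s)\}}\,f(s)\,e^{-td}.
$$
Thus $\lambda'=\int_0^1\nu_t\,dt$ satisfies
\begin{equation}\label{first}
d\cdot\widehat{\lambda'}(k,l)=f(s)\,\big(1-e^{-\tau(s)d}\big).
\end{equation}
The image of $m\otimes\gamma_t$ under the same map has Fourier coefficients
$1_{\{k+l=0\}}\,e^{-4\pi^2t|k|^2}$, and so it has density $g_t(x-y)$,
cf.\ \eqref{heat}. Consequently
\begin{equation}\label{dom}
|\nu_t|\le M\,g_t(x-y)\,m\otimes m.
\end{equation}
It follows that $\lambda'$ is finite and absolutely continuous, and that its marginal
has a density bounded by $M$ in absolute value.

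\vskip2mm
{\bf Step 2.} Define
$$
\psi(x,y)=\sum_{k,l:\ d\ne0}\frac{f(s)\,e^{-\tau(s)d}-f(k)f(l)}{d}\
\chi_{-k}(x)\chi_{-l}(y).
$$
Since $|f|\le1$, the decay of $f$ gives $|f(k)f(l)|\le C\,(|k|+|l|)^{-r}$.
Using $e^{-\pi^2x}\le C\,(1+x)^{-r/2}$ for $x\ge0$, we also have
\begin{align*}
|f(s)|\,e^{-\tau(s)d}
&\le C\,(1+|s|^2)^{-r/2}\exp\Big\{-\frac{\pi^2|k-l|^2}{1+|s|^2}\Big\}\\
&\le C\,(1+|s|^2+|k-l|^2)^{-r/2}\ \le\ C\,(|k|+|l|)^{-r}.
\end{align*}
As $Z_L(r)<\infty$, the series converges absolutely. Its sum $\psi$ is continuous,
real and symmetric. By \eqref{first}, the measure
$$
\lambda=\lambda'+\psi\cdot m\otimes m
$$
satisfies \eqref{four} when $d\ne0$. When $d=0$, both sides of \eqref{four} vanish,
by \eqref{orth}. So $\lambda$ is an absolutely continuous mixing measure, and its
marginal has a bounded density.

\vskip2mm
{\bf Step 3.} Let $\alpha=\min p>\frac12$. Choose $t_0\in(0,1)$ such that $p_t\ge0$,
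and hence $\nu_t\ge0$, for $t\le t_0$. For $t\ge t_0$ we have $g_t\le g_{t_0}(0)$.
By \eqref{dom} and the boundedness of $\psi$, it follows that
$\lambda\ge-C\,m\otimes m$. The correction terms in \eqref{center} have bounded
densities, so a bound of the same form holds for $\lambda_0$. Therefore, for $c\ge0$,
$$
\lambda_c\ge\big(c\,(2\alpha-1)-C\big)\,m\otimes m,
$$
which is positive for large $c$. \qed

\section{{\bf Proof of Theorem \ref{dioph}}}

\noindent
Nearly orthogonal pairs in $L$ lead to counterexamples through lacunary series.
The device is familiar from the work of Greenfield and Wallach \cite{G-W} on
differential operators on tori.

\begin{lemma}\label{lac}
Let $k_j,l_j\in L$ be non-zero, with $\rho_j=|k_j|+|l_j|\to\infty$, and put
$\ep_j=|\ip{k_j}{l_j}|$. If $\ep_j\rho_j^r\to0$ for an integer $r\ge0$, then some
probability density $p\ge\frac34$ of class $C^r$ has no mixing measure. If this
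holds for all $r$, then $p$ may be taken in $C^\infty$.
\end{lemma}

\begin{proof}
Put $a_j=(\ep_j\rho_j^{-r})^{1/2}+e^{-\rho_j}$ in the first case, and
$a_j=\ep_j^{1/2}+e^{-\rho_j}$ in the second. Then $\ep_j/a_j\to0$ and
$a_j\rho_j^r\to0$ (for all $r$ in the second case).

Assume that $|k_j|\le|l_j|$ and put $s_j=k_j+l_j$. Since $\ep_j\to0$ and $|k_j|$ is
bounded away from zero, $\frac12|s_j|<|l_j|<|s_j|$ for large $j$. Passing to a
subsequence, we may assume that this holds for all $j$, and that
$$
|s_{j+1}|\ge2|s_j|,\qquad \sum_ja_j\le\frac18,\qquad \sum_ja_j\rho_j^r<\infty
$$
(again for all $r$ in the second case). Then
$p(x)=1+2\sum_ja_j\cos(2\pi\ip{s_j}x)\ge\frac34$ is a probability density of the
required smoothness. For it, $f(s_j)=a_j$, while $f(l_j)=0$, because $|l_j|$ differs
from $0$ and from all $|s_i|$. If $\lambda$ were a mixing measure, \eqref{four} would give
$a_j\le4\pi^2\ep_j\|\lambda\|_{\rm TV}$ for all $j$, which is impossible.
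\end{proof}

If property $c)$ of Theorem \ref{dioph} holds, then $O$ is empty, so \eqref{orth} is
automatic, and $Z_L(r)<\infty$ for $r>2n+N$. Proposition \ref{exist} and
Lemma \ref{marg} give $b)$, which clearly implies $a)$.

Suppose that $c)$ fails. Then for every $j$ there are non-zero $k_j,l_j\in L$ with
$\rho_j\ge j$ and $\ep_j\le\rho_j^{-j}$. Indeed, if $O$ is non-empty, one may take
multiples of an orthogonal pair. If $O$ is empty and no such pair existed for some
$j$, then $c)$ would hold with $N=j$. By Lemma \ref{lac}, property $a)$ fails. \qed

\section{{\bf Inner products in a typical lattice}}

\noindent
Let $n\ge2$. Equip the space of symmetric $n\times n$ matrices with the
Hilbert--Schmidt norm $\|\cdot\|$ and the Lebesgue measure $\mes$. For $x,y\in\R^n$,
put $S(x,y)=\frac12(xy^T+yx^T)$. Then
\begin{equation}\label{S}
\ip{Ax}y={\rm tr}\,(A\,S(x,y)),\qquad
\frac{|x|\,|y|}{\sqrt2}\le\|S(x,y)\|\le|x|\,|y|.
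\end{equation}
In this section $k,l$ run over the non-zero vectors of $\Z^n$, and $\rho=|k|+|l|$.

\begin{lemma}\label{upper}
For almost all symmetric $A$, none of the numbers $\ip{Ak}l$ is zero, and
$\sum_{k,l}\rho^{-r}\,|\ip{Ak}l|^{-1}<\infty$ for every $r>2n-2$.
\end{lemma}

\begin{proof}
The first claim excludes countably many hyperplanes. For the second, it suffices to fix
$r>2n-2$ and a ball $U$ of matrices. By \eqref{S},
\begin{equation}\label{slab}
\mes\{A\in U:|\ip{Ak}l|\le\delta\}\le\frac{C\delta}{|k|\,|l|},\qquad\delta>0.
\end{equation}
Note also that $\sum_{\rho\le R}(|k|\,|l|)^{-1}\le CR^{2n-2}$. By the Borel--Cantelli
lemma, for almost all $A\in U$, we have $|\ip{Ak}l|\ge\rho^{-2n}$ with finitely many
exceptions. On the other hand, $|\ip{Ak}l|\le C\rho^2$ on $U$. Splitting the range
between these bounds into $O(\log\rho)$ dyadic intervals and applying \eqref{slab}, we get
$$
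\int_U\ \sum_{k,l}\frac{1_{\{|\ip{Ak}l|\ge\rho^{-2n}\}}}{\rho^r\,|\ip{Ak}l|}\ dA
\ \le\ C\sum_{k,l}\frac{\log\rho}{\rho^r\,|k|\,|l|}<\infty.
$$
So the integrand is finite almost everywhere.
\end{proof}

The opposite estimate follows the usual scheme of metric number theory, in which a
second moment bound is combined with a zero-one law.

\begin{lemma}\label{lower}
For almost all positive definite $A$,
\begin{equation}\label{liminf}
\liminf_{\rho\to\infty}\ \rho^{2n-2}\,|\ip{Ak}l|=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be the Borel set of positive definite matrices satisfying \eqref{liminf}.
All constants below, including those implicit in the sign $\asymp$, depend on $n$ only.

\vskip2mm
{\bf Step 1.} The ball $U=\{A:\|A-I_n\|\le\frac12\}$ consists of positive definite
matrices. Write $\xi=k/|k|$, $\eta=l/|l|$. Let $P_j$ be the set of pairs $(k,l)$ of
primitive integer vectors such that
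$$
2^j\le|k|,|l|<2^{j+1},\qquad|\xi-e_1|\le\frac1{10},\qquad|\eta-e_2|\le\frac1{10}.
$$
Primitive vectors have asymptotic density $1/\zeta(n)$ in the dilates of any bounded
Jordan measurable set of positive volume. Hence ${\rm card}\,P_j\asymp2^{2nj}$ for
$j\ge j_0$, with some $j_0\ge1$. For $(k,l)\in P_j$, put
$$
E_{k,l}=\{A\in U:|\ip{A\xi}\eta|\le\delta_j\},\qquad\delta_j=\frac{2^{-2nj}}j.
$$
Since $|\ip\xi\eta|\le\frac15$, the hyperplane $\ip{A\xi}\eta=0$ passes at distance at
most $\frac{\sqrt2}5<\frac12$ from $I_n$, by \eqref{S}. Therefore
\begin{equation}\label{mom1}
\mes(E_{k,l})\asymp\delta_j,\qquad
\sum_{(k,l)\in P_j}\mes(E_{k,l})\asymp\frac1j\qquad(j\ge j_0).
\end{equation}

{\bf Step 2.} Let $(k,l)\in P_i$ and $(k',l')\in P_j$ be different pairs, with
$j_0\le i\le j$. Put
$$
R=2^{j+1},\qquad\theta=|\xi-\xi'|+|\eta-\eta'|.
$$
Two non-parallel integer vectors span a parallelogram of area at least $1$. If they are
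shorter than $R$, their directions are thus at distance at least $R^{-2}$. By
primitivity, $R^{-2}\le\theta<1$.

Write $S=S(\xi,\eta)$, $S'=S(\xi',\eta')$, and let $\Pi$ be the orthogonal projection
onto $\xi^\perp$. We have $\Pi S\Pi=0$, $|\Pi\xi'|\ge|\xi-\xi'|/\sqrt2$ and
$|\Pi\eta'|\ge\frac12$. Hence, for any real $t$,
$$
\|S'-tS\|\ge\|\Pi S'\Pi\|=\|S(\Pi\xi',\Pi\eta')\|\ge\frac14\,|\xi-\xi'|.
$$
The same argument applies to $\eta$, so $S'$ is at distance at least $\theta/8$ from the
line $\R S$. The projection of $E_{k,l}\cap E_{k',l'}$ onto the plane spanned by $S,S'$
therefore lies in a parallelogram of area at most $C\delta_i\delta_j/\theta$. This gives
\begin{equation}\label{inter}
\mes(E_{k,l}\cap E_{k',l'})\le\frac{C\,\delta_i\delta_j}\theta.
\end{equation}

{\bf Step 3.} Fix $(k,l)\in P_i$, and let $R^{-2}\le t\le1$. We claim that at most
$CtR^n$ primitive vectors $k'$ satisfy $|k'|<R$ and $|\xi'-\xi|\le t$. For $n=2$, this
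follows from the separation of directions noted above. For $n\ge3$, these vectors lie
within distance $tR$ of the segment $[0,R\xi]$, so their number is at most
$$
CR\,(1+tR)^{n-1}\le C\,(R+t^{n-1}R^n)\le CtR^n,
$$
where we used $R\le tR^3$. The same bound holds for $l'$. Thus at most $Ct^2R^{2n}$
pairs in $P_j$ have $\theta\le t$. Summing over dyadic $t$, we find that the sum of
$1/\theta$ over all $(k',l')\in P_j$ other than $(k,l)$ is at most $CR^{2n}$.
By \eqref{inter}, the sum of $\mes(E_{k,l}\cap E_{k',l'})$ over all different
$(k,l)\in P_i$ and $(k',l')\in P_j$ is then at most $C/(ij)$.

Consider the counting functions
$N_J=\sum_{j=j_0}^J\sum_{(k,l)\in P_j}1_{E_{k,l}}$, and put $h_J=\sum_{j=j_0}^J\frac1j$.
Together with \eqref{mom1}, the last estimate yields
$$
\int_UN_J\,dA\asymp h_J,\qquad\int_UN_J^2\,dA\le C\,(h_J+h_J^2).
$$
By the Paley--Zygmund inequality, $\mes\{N_J\ge\kappa h_J\}\ge\kappa$ for some
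$\kappa>0$ and all large $J$. Since $N_J$ is non-decreasing in $J$ and $h_J\to\infty$,
we have $N_J\to\infty$ on a set of measure at least $\kappa$. This set is contained in
$W$, because $\rho^{2n-2}|\ip{Ak}l|\le C/j$ for $A\in E_{k,l}$ and $(k,l)\in P_j$.
Hence $\mes(W)>0$.

\vskip2mm
{\bf Step 4.} Let $g\in GL_n(\Q)$, and choose an integer $N\ge1$ such that $Ng^{-1}$ has
integer entries. Replacing $k,l$ by $Ng^{-1}k$, $Ng^{-1}l$, we see that $A\in W$ implies
$g^TAg\in W$. So the set
$$
\widetilde W=\{B\in GL_n(\R):B^TB\in W\}
$$
is invariant under right multiplication by the dense subgroup $GL_n(\Q)$. By continuity
of translations, the restriction of the Haar measure to $\widetilde W$ is right invariant
under all of $GL_n(\R)$. It is thus a multiple of the Haar measure, which means that
either $\widetilde W$ or its complement is a null set. The map $B\to B^TB$ is a
submersion onto the cone of positive definite matrices, so a Borel subset of this cone is
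null if and only if its preimage is null. As $\mes(W)>0$, the set $W$ has full measure.
\end{proof}

\section{{\bf Proof of Theorem \ref{main}}}

\noindent
As just observed, for almost all $B$ the conclusions of Lemmas \ref{upper} and
\ref{lower} hold with $A=B^TB$. Fix such a $B$ and let $L=B\Z^n$. We have
$\ip{Bk}{Bl}=\ip{Ak}l$, and $|Bk|$ is comparable to $|k|$.

By Lemma \ref{upper}, the set $O$ is empty and $Z_L(r)<\infty$ for every $r>2n-2$.
In particular, \eqref{orth} holds for any $\mu$. Since $2n-2\ge n$,
Proposition \ref{exist} applies to the measures in part $a)$. Together with
Lemma \ref{marg}, it gives existence, uniqueness, absolute continuity and the
representation \eqref{lc}, while \eqref{l0} follows from \eqref{four}. Part $b)$ is the
second assertion of Proposition \ref{exist}. Finally, Lemma \ref{lower} supplies the
sequence required in Lemma \ref{lac} with $r=2n-2$, which proves $c)$. \qed

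\vskip3mm
{\bf Remarks.} The exponent $2n-2$ agrees with the one known for small values of a
generic indefinite quadratic form in $2n$ variables; see Athreya and Margulis \cite{A-M}
and Kleinbock and Skenderi \cite{K-S}. Those statements do not cover the forms
$(k,l)\to\ip{Ak}l$, which make up a null set among all quadratic forms.

On linear spaces, solutions of \eqref{orth} are called orthogonally exponential
functions. They were studied by Brzd\c{e}k \cite{Br}; see \cite{Si} for a survey which also
covers the additive equation. A related Cauchy equation on the integer lattice, whose
behavior likewise depends on the dimension, was used by Dasgupta \cite{D} to characterize
the discrete normal law.

The condition $\min p>\frac12$ is not necessary for positivity, as wrapped Gaussian laws
with small $\sigma$ show. We do not have a description, for $n\ge2$, of all measures $\mu$
admitting a positive mixing measure with marginals proportional to $\mu$.

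\begin{thebibliography}{99}

\bibitem{A-M} J. S. Athreya, G. A. Margulis. Values of random polynomials at integer
points. J. Mod. Dyn. 12 (2018), 9--16.

\bibitem{B-D1} S. G. Bobkov, D. Duggal. H\"offding's kernels and periodic covariance
representations. J. Math. Sci. 286 (2024), no. 2. Statements are numbered as in the
arXiv version of March 2024.

\bibitem{B-D2} S. G. Bobkov, D. Duggal. Spherical covariance representations.
Pure Appl. Funct. Anal. 10 (2025), 239--283.

\bibitem{B-G-H} S. G. Bobkov, F. G\"otze, C. Houdr\'e. On Gaussian and Bernoulli
covariance representations. Bernoulli 7 (2001), 439--451.

\bibitem{Br} J. Brzd\c{e}k. On orthogonally exponential functionals.
Pacific J. Math. 181 (1997), 247--267.

\bibitem{D} R. Dasgupta. Cauchy equation on discrete domain and some characterisation
theorems. Teor. Veroyatnost. i Primenen. 38 (1993), 661--666.

\bibitem{E} P. P. Ewald. Die Berechnung optischer und elektrostatischer
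Gitterpotentiale. Ann. Phys. 369 (1921), 253--287.

\bibitem{G-W} S. J. Greenfield, N. R. Wallach. Global hypoellipticity and Liouville
numbers. Proc. Amer. Math. Soc. 31 (1972), 112--114.

\bibitem{H} W. H\"offding. Masstabinvariante Korrelationstheorie.
Schr. Math. Inst. u. Inst. Angew. Math. Univ. Berlin 5 (1940), 181--233.

\bibitem{H-P} C. Houdr\'e, V. P\'erez-Abreu. Covariance identities and inequalities for
functionals on Wiener and Poisson spaces. Ann. Probab. 23 (1995), 400--419.

\bibitem{K-S} D. Kleinbock, M. Skenderi. Khintchine-type theorems for values of
subhomogeneous functions at integer points. arXiv:1910.02067.

\bibitem{Si} J. Sikorska. Orthogonalities and functional equations.
Aequationes Math. 89 (2015), 215--277.

\end{thebibliography}

\end{document}
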